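# A Universal Labeling Threshold for the Semi-supervised Expectation Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without labels, the Expectation Maximization (EM) algorithm can converge to a wrong answer for a mixture of three Gaussians. We ask what fraction of labeled samples prevents this. For Gaussian mixtures with known weights and a known common covariance, we prove that 51% is enough. Population EM then converges geometrically to the true means from every initialization, for any number of components, in any dimension, and with no separation assumption. No fraction below 50% has this property. The threshold is exactly one half for two components and in the limit of large separation. For general exponential family mixtures, no fraction below one suffices. The 51% guarantee also holds for all sufficiently large finite samples.

## I. Introduction

When all class labels are observed, the log-likelihood of a Gaussian mixture is concave in the means. When none are observed, it can have spurious local maxima, and EM can stop at one of them. Semi-supervised learning lies between these cases. Sula and Zheng [1] showed that labels shrink the error of one EM step by an explicit factor, relative to the error of an unsupervised step. This comparison gives convergence once the unsupervised step is also controlled. They supply that control for two symmetric Gaussians on the line, initialized beyond the true mean. In this paper we control the unlabeled part of the step for every mixture and at every parameter value. Let $\gamma$ denote the labeled fraction. Our contributions are the following.

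- For Gaussian mixtures and $\gamma>103/203\approx 0.5074$, EM converges globally at an explicit geometric rate. The threshold does not depend on the number of components, the dimension, the weights or the means.
- For $\gamma<1/2$, global convergence can fail for every choice of weights. For two components $\gamma\ge 1/2$ suffices, and for sufficiently separated components $\gamma>1/2$ suffices.
- For every $0<\gamma<1$, EM fails for some one-parameter exponential family mixture. Thus the local analysis of these families in [1] has no global counterpart in general.

We summarize the closest earlier work. Dempster *et al.* [2] showed that EM never decreases the likelihood, and Wu [3] studied its convergence to stationary points. Balakrishnan *et al.* [4] obtained local rates for population EM and transferred them to samples. Xu *et al.* [5] and Daskalakis *et al.* [6] gave global analyses for two balanced Gaussians. Jin *et al.* [7] showed that bad local maxima appear with three components. For many components, Kwon and Caramanis [8] and Segol and Nadler [9] require both separation and a good initialization. Zhou *et al.* [10] proved convergence of randomly initialized, over-parameterized gradient EM under separation. Zhang *et al.* [11] showed that a closely related algorithm needs a separation that grows with the dimension.

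With labels, Corduneanu and Jaakkola [12] tracked fixed points as the weight on the unlabeled data varies, and identified critical points along the path. Wang *et al.* [13] gave finite-sample guarantees for two symmetric Gaussians. Li *et al.* [14], [15] showed that labels improve the local rate, with unknown weights and covariances. We know of no earlier labeling threshold that guarantees global convergence for all Gaussian mixtures with three or more components.

Our main estimate bounds the expected product of two conditional expectations by means of a Fitzpatrick function [16]. This duality appears in the martingale transport work of Kramkov and Xu [17] and Kramkov and Sîrbu [18], and the underlying maximization problem was studied by Rayo and Segal [19]. What is new here is its use for EM, together with the explicit function of Lemma 5.

## II. Expectation Maximization and Maximum Likelihood

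The label $X\in\{1,\dots,K\}$, $K\ge2$, has known probabilities $\pi_k>0$, the smallest of which is $\pi_{\min}$. We observe $m$ i.i.d. pairs $(x_j,y_j)$ from $p_{XY}(\cdot\,;\theta^*)$ and $n$ i.i.d. unlabeled points $y_i$ from $p_Y(\cdot\,;\theta^*)$. We write $\mathbb E_*$ and $\mathbb E_\theta$ for expectations under $\theta^*$ and $\theta$.

### A. Maximum Likelihood Estimation

The log-likelihood is
$$\mathcal L_{n,m}(\theta)=\sum_{j=1}^m\log p_{XY}(x_j,y_j;\theta)+\sum_{i=1}^n\log p_Y(y_i;\theta).$$
In the population limit, $m,n\to\infty$ and $m/(m+n)\to\gamma$. Maximizing the likelihood then amounts to minimizing
$$F(\theta)=\gamma\,\mathbb E_*\log\frac{p_{XY}(X,Y;\theta^*)}{p_{XY}(X,Y;\theta)}+(1-\gamma)\,\mathbb E_*\log\frac{p_Y(Y;\theta^*)}{p_Y(Y;\theta)}.$$

### B. Expectation Maximization

Let $q_k(y)=p_{X|Y}(k|y;\theta)$ be the posterior at the current parameter $\theta$. The E-step forms
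$$Q_{n,m}(\theta';\theta)=\sum_{j=1}^m\log p_{XY}(x_j,y_j;\theta')+\sum_{i=1}^n\sum_{k=1}^K q_k(y_i)\log p_{XY}(k,y_i;\theta'),$$
and the M-step returns its maximizer $M_{n,m}(\theta)$. Let $Q_\gamma$ be the population limit of $Q_{n,m}/(m+n)$, and let $M_\gamma(\theta)$ be its maximizer. Population EM is the iteration $\theta^{t+1}=M_\gamma(\theta^t)$. Jensen's inequality gives the standard bound [2]
$$F(\theta)-F(\theta')\ge Q_\gamma(\theta';\theta)-Q_\gamma(\theta;\theta).\tag{1}$$
Throughout, we put
$$c_k=\mathbb E_*[q_k(Y)],\qquad w_k=\gamma\pi_k+(1-\gamma)c_k,$$
so that $\sum_k w_k=1$.

## III. Model

### A. Exponential family mixture model

Let $p_{XY}(k,y;\theta)=\pi_k\,\nu(y)\,e^{\langle\theta_k,T(y)\rangle-\alpha(\theta_k)}$. In the mean parameters $\mu_k=\nabla\alpha(\theta_k)$, the population update is
$$\mu_k\mapsto\frac{\gamma\pi_k\mu_k^*+(1-\gamma)\,\mathbb E_*[q_k(Y)T(Y)]}{w_k}.\tag{2}$$

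### B. Gaussian mixture model

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let
$$p_{XY}(k,y;\theta)=\pi_k\,\varphi(y-\theta_k).\tag{3}$$
The model of [1] is the case $d=1$. Any known common covariance reduces to (3) by a linear change of variables.

Put $\delta_k=\theta_k^*-\theta_k$ and $\|\delta\|_\pi^2=\sum_k\pi_k|\delta_k|^2$. The first divergence in $F$ equals $\|\delta\|_\pi^2/2$. By data processing, the second lies between zero and the first. Thus
$$\tfrac{\gamma}{2}\|\delta\|_\pi^2\le F(\theta)\le\tfrac12\|\delta\|_\pi^2.\tag{4}$$
Define
$$G_k=\mathbb E_*[q_k(Y)(Y-\theta_k)],\qquad g_k=\gamma\pi_k\delta_k+(1-\gamma)G_k=-\nabla_{\theta_k}F.$$
The right side of (1) equals $\sum_k\big(\langle g_k,\theta_k'-\theta_k\rangle-\frac{w_k}{2}|\theta_k'-\theta_k|^2\big)$. Therefore
$$M_\gamma(\theta)_k=\theta_k+\frac{g_k}{w_k},\qquad F(\theta)-F(M_\gamma(\theta))\ge\sum_k\frac{|g_k|^2}{2w_k}.\tag{5}$$
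In particular, the fixed points of EM are the stationary points of $F$.

## IV. Main Results

We say that EM *converges globally* if $\theta^t\to\theta^*$ for every $\theta^0$. We say that EM *has a trap* if the iterates stay bounded away from $\theta^*$ for a nonempty open set of initializations, and $F$ has a local minimum other than $\theta^*$.

In this notation, [1, Theorem 1] states that
$$|M_\gamma(\theta)_k-\theta_k^*|\le\beta_k\,|M_0(\theta)_k-\theta_k^*|,\qquad \beta_k=(1-\gamma)c_k/w_k.$$
Our first theorem gives a contraction that does not involve $M_0$.

**Theorem 1.** *Consider the Gaussian mixture (3) with arbitrary $K$, $d$, $\pi$ and $\theta^*$. Let $\gamma>103/203$, so that $\eta:=2.03\gamma-1.03>0$. Then, for every $\theta$,*
$$F(M_\gamma(\theta))\le(1-\eta^2\pi_{\min})\,F(\theta).$$
*Consequently $\theta^*$ is the only stationary point of $F$, and for every $\theta^0$,*
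$$\|\theta^t-\theta^*\|_\pi^2\le\frac1\gamma\,(1-\eta^2\pi_{\min})^t\,\|\theta^0-\theta^*\|_\pi^2.$$

**Theorem 2.** *Consider the Gaussian mixture (3) with arbitrary $K$, $d$ and $\pi$, and let $\Delta=\min_{j\ne k}|\theta_j^*-\theta_k^*|$.*

1. *If $\gamma<1/2$, there are true means, with $\Delta$ arbitrarily large, for which population EM has a trap.*
2. *If $\gamma>1/2$, there is a $\Delta_0$, depending only on $\gamma$ and $\pi$, such that population EM converges globally whenever $\Delta\ge\Delta_0$.*
3. *If $\gamma\ge1/2$ and $K=2$, population EM converges globally for all true means.*

**Theorem 3.** *For every $0<\gamma<1$, there is a three-component mixture from a one-parameter exponential family for which population EM has a trap.*

**Theorem 4.** *In the setting of Theorem 1, fix $r\in(1-\gamma,1)$. Let the samples be initial segments of two i.i.d. sequences, with $m,n\to\infty$ and $m/(m+n)\to\gamma$. Almost surely, for all sufficiently large sample sizes, $\mathcal L_{n,m}$ has exactly one stationary point $\hat\theta$. It is the global maximizer, and the iterates of $M_{n,m}$ satisfy*
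$$\|\theta^t-\hat\theta\|_\pi\le Cr^t\qquad\text{for every }\theta^0\text{ and every }t\ge1,$$
*where $C$ does not depend on $\theta^0$, $m$ or $n$.*

## V. Conclusion and Discussion

Let $\gamma_c$ be the smallest number such that population EM converges globally for every mixture (3) whenever $\gamma>\gamma_c$. Theorems 1 and 2 give
$$0.5\le\gamma_c<0.5074.$$
So one fixed fraction of labels removes every spurious stationary point, however numerous, unbalanced or overlapping the clusters are. Theorem 3 shows that this depends on the Gaussian model.

**Example 1.** Take three equally weighted Gaussians, as in the construction of bad local maxima in [7], and label three quarters of the data. Then $\eta=0.4925$. Every EM step multiplies $F$ by at most $0.92$, wherever the true means and the current iterate lie.

We expect that $\gamma_c=1/2$, but we have not proved it. The range $1/2\le\gamma\le103/203$ remains open for general mixtures with $K\ge3$. As in [1], the weights and the covariance are known. Theorem 4 does not give an explicit sample size.

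## VI. Proof of Theorem 1

The labeled samples pull $\theta_k$ toward $\theta_k^*$. We show that, along a clipped version of this direction, the unlabeled samples pull back at most $1.03$ times as strongly per sample.

### A. A scalar inequality

Define
$$\rho(s)=\int_0^{\max(s,0)}\big(e^{x^2/2}-1\big)\,dx,\qquad B(s)=1+s+\rho(s),$$
and let
$$H(l,h)=\sup_{s\in\mathbb R}\big\{ls+B(s)(h-s)\big\}$$
be the Fitzpatrick function of $B$. Taking $s=0$ gives $H(l,h)\ge h$, so the expectations below are well defined.

**Lemma 5.** *Let $W\sim\mathcal N(0,1)$, $a\ge0$, $u=\min(1,a)$ and $L=e^{-aW-a^2/2}$. Then*
$$\mathbb E\,H(L,uW)\le\min\{1.03\,au,\ au+1\}.$$

*Proof.* We use $\mathbb EL=1$, $\mathbb E[LW]=-a$ and $\mathbb EL^2=e^{a^2}$.

*Step 1: a quadratic bound.* Let $R(h)=\sup_s\rho(s)(h-s)$. Maximizing the quadratic $ls+(1+s)(h-s)$ separately gives
$$H(l,h)\le h+\tfrac14(l-1+h)^2+R(h).\tag{6}$$
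We have $R(h)=0$ for $h\le0$. For $h>0$ the supremum may be taken over $0\le s\le h$. On this interval,
$$\rho(s)=\sum_{i\ge1}\frac{s^{2i+1}}{(2i+1)\,(2i)!!},$$
and for $p\ge3$,
$$s^p(h-s)\le\Big(\frac p{p+1}\Big)^p\frac{h^{p+1}}{p+1}\le\frac{27}{64}\,\frac{h^{p+1}}{p+1}.$$
Since $u\le1$ and $\mathbb E[W^{2i+2}\mathbb 1_{\{W>0\}}]=(2i+1)!!/2$, we obtain
$$\mathbb E\,R(uW)\le\frac{27}{128}\,u^4\sum_{i\ge1}\frac{(2i-1)!!}{(2i+2)!!}\le\frac{27}{256}\,u^4.\tag{7}$$
The sum telescopes: its terms are $b_i-b_{i+1}$, where $b_i=(2i-1)!!/(2i)!!$ and $b_1=1/2$.

*Step 2: the case $a\le\sqrt2$.* By (6) and (7),
$$\mathbb E\,H(L,uW)\le\tfrac14\big(e^{a^2}-1-2au+u^2\big)+\tfrac18u^4.$$
For $a\le1$ we have $u=a$ and $e^{a^2}-1\le2a^2$, so the right side is at most $3a^2/8\le au$.

For $1\le a\le\sqrt2$ we have $u=1$, and the right side is at most $a$ provided that $e^{a^2}+\frac12\le6a$. This holds at both endpoints, and hence on the whole interval by convexity.

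*Step 3: a pointwise bound for $a>\sqrt2$.* Now $u=1$. Put $\varepsilon=e^{-a^2/2}$ and $\kappa=(1+\log a)/a\in(0,1]$. We claim that
$$H(L,W)\le\tfrac14(1+W)^2+R(W)-L(W+\kappa)+\varepsilon.\tag{8}$$

Suppose first that $W>0$. Then $L\le\varepsilon e^{-W}\le1$, and (6) gives
$$\begin{aligned}H(L,W)-\tfrac14(1+W)^2-R(W)+L(W+\kappa)&\le L\big(\tfrac14L+\tfrac32W-\tfrac12+\kappa\big)\\&\le L\big(\tfrac34+\tfrac32W\big)\le Le^W\le\varepsilon.\end{aligned}$$
Here we used $\frac34+\frac32W\le1+W+\frac12W^2\le e^W$.

Suppose next that $W\le0$. The tangent to the exponential at $-\log a$ gives $e^{ax}\ge x+\kappa$ for all real $x$. Taking $x=s+W$ and multiplying by $L$ yields
$$Ls\le-L(W+\kappa)+\varepsilon e^{as}.$$
It therefore suffices to show that, for all $s$,
$$\varepsilon(e^{as}-1)+B(s)(W-s)\le\tfrac14(1+W)^2.\tag{9}$$
For $s\le0$, the first term is nonpositive and the second is $(1+s)(W-s)\le\frac14(1+W)^2$.

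For $s>0$, we have $B(s)=1+\int_0^se^{x^2/2}dx$, and hence
$$B(s)(W-s)\le-sB(s)\le-\big(s+e^{s^2/2}-1\big).$$
If $s\ge1$, then (9) follows from $\varepsilon e^{as}\le e^{s^2/2}$. If $0<s<1$, we use $ze^{-z^2/2}\le e^{-1/2}$ with $z=a-x$ to get
$$\varepsilon(e^{as}-1)=\int_0^s ae^{-(a-x)^2/2}e^{x^2/2}\,dx\le\int_0^s\big(x+e^{-1/2}\big)e^{x^2/2}\,dx\le e^{s^2/2}-1+s.$$
This proves (9), and hence (8).

*Step 4: the constant.* Take expectations in (8) and use $\frac12+\frac{27}{256}<0.606$. This gives
$$\mathbb E\,H(L,W)\le a+0.606+\varepsilon-\kappa.$$
The right side is less than $a+1$, because $\varepsilon<e^{-1}$. To bound it by $1.03a$, put $\psi(a)=(1+\log a)/a+0.03a$. We need $\psi(a)-e^{-a^2/2}\ge0.606$ for $a\ge\sqrt2$.

The derivative $\psi'(a)=0.03-a^{-2}\log a$ is always at least $-1/(2e)$. It increases on $[2,\infty)$ and satisfies $-0.003<\psi'(8)<0<\psi'(9)$. We check three ranges.

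- On $[\sqrt2,2]$, the function $\psi(a)-e^{-a^2/2}$ has derivative at least $2e^{-2}-1/(2e)>0$. Its value at $\sqrt2$ exceeds $0.626$.
- On $[2,3]$, it is at least $\psi(3)-e^{-2}>0.65$.
- On $[3,\infty)$, it is at least $\psi(8)-0.003-e^{-9/2}>0.624-0.003-0.012=0.609$.

This completes the proof. ∎

### B. The pull of the unlabeled samples

Write $\delta_k=a_k\omega_k$, where $a_k=|\delta_k|$ and $\omega_k$ is a unit vector. Put
$$u_k=\min(1,a_k),\qquad v_k=u_k\omega_k,\qquad D=\sum_k\pi_k\langle\delta_k,v_k\rangle=\sum_k\pi_ka_ku_k.$$

**Lemma 6.** *For all $\theta$ and $\theta^*$,*
$$-\sum_k\langle G_k,v_k\rangle\le\min\{1.03\,D,\ D+1\}.$$

*Proof.* We work under the fitted law $p_{XY}(\cdot\,;\theta)$. Under this law, $W=-\langle\omega_X,Y-\theta_X\rangle$ is standard normal and independent of $X$. The likelihood ratio of the complete data is
$$L=\frac{p_{XY}(X,Y;\theta^*)}{p_{XY}(X,Y;\theta)}=e^{-a_XW-a_X^2/2}.$$
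Let $h=u_XW$ and
$$S=\mathbb E_\theta[h\mid Y]=-\sum_kq_k(Y)\langle v_k,Y-\theta_k\rangle.$$
Then $-\sum_k\langle G_k,v_k\rangle=\mathbb E_*[S]=\mathbb E_\theta[LS]$.

Conditional expectations given $Y$ are finite sums, and $\mathbb E_\theta[B(S)(h-S)\mid Y]=0$. Therefore
$$\mathbb E_\theta[LS\mid Y]=\mathbb E_\theta\big[LS+B(S)(h-S)\mid Y\big]\le\mathbb E_\theta[H(L,h)\mid Y].$$
Hence $\mathbb E_\theta[LS]\le\mathbb E_\theta H(L,h)$. We finish by conditioning on $X=k$ and applying Lemma 5 with $a=a_k$. ∎

### C. The convergence rate

Assume $\theta\ne\theta^*$, so that $D>0$. By Lemma 6,
$$\sum_k\langle g_k,v_k\rangle\ge\gamma D-1.03(1-\gamma)D=\eta D.$$
Since $\pi_ku_k^2\le D$ and $\sum_kw_k=1$, we have $\sum_kw_ku_k^2\le\min(1,D/\pi_{\min})$. The Cauchy–Schwarz inequality gives
$$\sum_k\frac{|g_k|^2}{w_k}\ge\frac{\eta^2D^2}{\sum_kw_ku_k^2}\ge\eta^2D\max(D,\pi_{\min}).\tag{10}$$
On the other hand, $a_k^2=a_ku_k\max(1,a_k)$, and $a_k\le D/\pi_{\min}$ whenever $a_k>1$. By (4),
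$$2F(\theta)\le\sum_k\pi_ka_k^2\le\frac{D\max(D,\pi_{\min})}{\pi_{\min}}.\tag{11}$$
Combining (5), (10) and (11) gives $F(\theta)-F(M_\gamma(\theta))\ge\eta^2\pi_{\min}F(\theta)$. The remaining claims follow by iterating and using (4). ∎

## VII. Proof of Theorem 2

### A. Item 1)

We first give a construction of traps that also serves for Theorem 3. Take an exponential family on $\mathbb R^d$ with statistic $T(z)=z$, whose mean parameter $\mu$ ranges over all of $\mathbb R^d$. Put
$$\Lambda(z,\mu)=\langle\theta(\mu),z\rangle-\alpha(\theta(\mu)).$$
In the *$N$-fold mixture*, the observation $Y$ given $X=k$ consists of $N$ independent draws with mean parameter $\mu_k$. Its components again form an exponential family, whose statistic is the average $\bar Y$ of the draws.

**Lemma 7.** *Let $\sigma$ be a permutation of the labels, and put*
$$\bar\mu_k=\frac{\gamma\pi_k\mu_k^*+(1-\gamma)\pi_{\sigma(k)}\mu^*_{\sigma(k)}}{\gamma\pi_k+(1-\gamma)\pi_{\sigma(k)}}.$$
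*Suppose that $\bar\mu\ne\mu^*$ and*
$$\Lambda(\mu^*_{\sigma(k)},\bar\mu_k)>\Lambda(\mu^*_{\sigma(k)},\bar\mu_l)\qquad\text{for all }l\ne k.\tag{12}$$
*Then population EM for the $N$-fold mixture has a trap for all large $N$.*

*Proof.* By continuity, we can choose $\epsilon>0$ and a closed ball $\mathcal B$ centered at $\bar\mu$, not containing $\mu^*$, such that
$$\Lambda(z,\mu_k)\ge\Lambda(z,\mu_l)+\epsilon\qquad\text{whenever }\mu\in\mathcal B,\ |z-\mu^*_{\sigma(k)}|\le\epsilon,\ l\ne k.$$
The posterior is $q_k\propto\pi_ke^{N\Lambda(\bar Y,\mu_k)}$. Given $X=j$, the average $\bar Y$ tends to $\mu_j^*$ in $L^1$. Hence, uniformly on $\mathcal B$,
$$c_k\to\pi_{\sigma(k)},\qquad\mathbb E_*[q_k\bar Y]\to\pi_{\sigma(k)}\mu^*_{\sigma(k)}.$$
By (2), the EM map tends to the constant $\bar\mu$ uniformly on $\mathcal B$. For large $N$ it therefore maps $\mathcal B$ into its interior. By (1), the image of a minimizer of $F$ over $\mathcal B$ is again a minimizer. This image is an interior point, so it is a local minimum of $F$. ∎

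For the Gaussian family, (12) says that $\bar\mu_k$ is strictly nearer to $\mu^*_{\sigma(k)}$ than every other $\bar\mu_l$. Take a unit vector $\omega$, put $\mu_k^*=(k-1)\omega$, and let $\sigma$ exchange $1$ and $2$. Then $\bar\mu_k=\mu_k^*$ for $k\ge3$, while $\bar\mu_1=b_1\omega$ and $\bar\mu_2=b_2\omega$ with
$$b_1=\frac{(1-\gamma)\pi_2}{\gamma\pi_1+(1-\gamma)\pi_2},\qquad b_2=\frac{\gamma\pi_2}{(1-\gamma)\pi_1+\gamma\pi_2}.$$
For $\gamma<1/2$ we have $0\le b_2<b_1\le1$, so (12) holds. The sufficient statistic $\sqrt N\,\bar Y$ follows the model (3) with $\theta_k^*=\sqrt N\mu_k^*$, and the two EM maps agree under this scaling. Lemma 7 gives a trap with $\Delta=\sqrt N$. ∎

### B. Item 2)

For this item and the next, it suffices to prove that $\theta^*$ is the only fixed point. Indeed, (4) and (5) show that the iterates are bounded and that $\nabla F(\theta^t)\to0$. Every limit point of the iterates is therefore a fixed point.

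At a fixed point all $g_k$ vanish, so Lemma 6 gives $\gamma D\le(1-\gamma)(D+1)$. Thus every fixed point lies in the convex set
$$\mathcal C=\big\{\theta:\ |\theta_k-\theta_k^*|\le a_0\text{ for all }k\big\},\qquad a_0=\frac1{(2\gamma-1)\pi_{\min}}.$$
We show that $F$ is strictly convex on $\mathcal C$ when $\Delta$ is large.

Let $\theta\in\mathcal C$, take a direction $\xi$ with $\max_k|\xi_k|=1$, and put $\zeta_k=\langle\xi_k,Y-\theta_k\rangle$. Differentiating twice gives
$$\nabla^2F[\xi,\xi]=\sum_kw_k|\xi_k|^2-(1-\gamma)\,\mathbb E_*\big[\operatorname{Var}_{k\sim q(Y)}(\zeta_k)\big].$$
A variance is at most the mean square deviation from any fixed value. Writing $\mathbb E_j=\mathbb E_*[\,\cdot\mid X=j]$, we get
$$\nabla^2F[\xi,\xi]\ge\gamma\pi_{\min}-\sum_j\pi_j\sum_{k\ne j}\mathbb E_j\big[q_k(\zeta_k-\zeta_j)^2\big].\tag{13}$$
Fix $k\ne j$ and let $r=|\theta_k-\theta_j|\ge\Delta-2a_0$. Since $q_k\le\min(1,q_k/q_j)\le\sqrt{q_k/q_j}$,
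$$\mathbb E_j[q_k]\le\pi_{\min}^{-1/2}\,\mathbb E_j\,e^{\frac12\langle Y-\theta_j,\theta_k-\theta_j\rangle-r^2/4}\le\pi_{\min}^{-1/2}e^{a_0r/2-r^2/8}.$$
Given $X=j$, the variable $\zeta_k-\zeta_j$ is Gaussian. Its variance is at most $4$, and its mean is at most $r+2a_0$ in absolute value. By Cauchy–Schwarz and $q_k^2\le q_k$,
$$\mathbb E_j\big[q_k(\zeta_k-\zeta_j)^2\big]\le\sqrt3\,\big((r+2a_0)^2+4\big)\,\pi_{\min}^{-1/4}\,e^{a_0r/4-r^2/16}.$$
This tends to zero as $r\to\infty$. Hence (13) is positive on $\mathcal C$ once $\Delta\ge\Delta_0(\gamma,\pi)$, and $\theta^*$ is then the only stationary point in $\mathcal C$. ∎

### C. Item 3)

The case $\gamma=1$ is immediate. Let $1/2\le\gamma<1$ and let $\theta$ be a fixed point. Define the posterior means
$$\bar\theta(y)=\mathbb E_\theta[\theta_X\mid Y=y],\qquad\bar\theta^*(y)=\mathbb E_*[\theta_X^*\mid Y=y].$$
Since $\nabla_y q_k=q_k(\theta_k-\bar\theta)$, Gaussian integration by parts gives the known identity (see [10], [11])
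$$G_k=\mathbb E_*\big[q_k(Y)(\theta_X^*-\bar\theta(Y))\big]=\mathbb E_*\big[q_k(Y)(\bar\theta^*(Y)-\bar\theta(Y))\big].\tag{14}$$

*Reduction to ordered means on a line.* By (14), the fixed point equations read $\sum_lA_{kl}\theta_l=\sum_lA^*_{kl}\theta_l^*$, where
$$w_kA_{kl}=\gamma\pi_k\mathbb 1_{\{k=l\}}+(1-\gamma)\,\mathbb E_*[q_kq_l],$$
$$w_kA^*_{kl}=\gamma\pi_k\mathbb 1_{\{k=l\}}+(1-\gamma)\,\mathbb E_*[q_k\mathbb 1_{\{X=l\}}].$$
Both $2\times2$ matrices have row sums one. We have $\det A>0$, because $(w_kA_{kl})$ is positive definite. Also
$$w_1w_2\det A^*>\big(\gamma^2-(1-\gamma)^2\big)\pi_1\pi_2\ge0.$$
The rows of $A^{-1}A^*$ sum to one, so each $\theta_k$ is an affine combination of the true means. Subtracting the two equations gives
$$(\theta_2-\theta_1)\det A=(\theta_2^*-\theta_1^*)\det A^*.$$
If the true means coincide, then $\theta=\theta^*$. Otherwise we project onto the line through them, and may assume that $d=1$, $\theta_1<\theta_2$ and $\theta_1^*<\theta_2^*$.

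Suppose that $\theta\ne\theta^*$. Since $g_k=0$, each $G_k$ is a negative multiple of $\delta_k$. Put
$$\ell(y)=\frac{p_Y(y;\theta^*)}{p_Y(y;\theta)},\qquad f=(\log\ell)'=\bar\theta^*-\bar\theta,\qquad\varphi_k(y)=\varphi(y-\theta_k).$$
Then (14) becomes $G_k=\mathbb E_*[q_kf]=\pi_k\int\varphi_k\ell'\,dy$.

We have $\bar\theta'=(\bar\theta-\theta_1)(\theta_2-\bar\theta)$, and likewise for $\bar\theta^*$. At every zero of $f$, therefore,
$$f'=\chi(\bar\theta),\qquad\chi(x)=(x-\theta_1^*)(\theta_2^*-x)-(x-\theta_1)(\theta_2-x).\tag{15}$$
At such a zero, $\bar\theta$ lies in both $(\theta_1,\theta_2)$ and $(\theta_1^*,\theta_2^*)$.

*The case $\delta_1\delta_2\le0$.* Suppose that $\delta_1\le0\le\delta_2$. By (15), $f'>0$ at every zero. So $f$ has at most one zero, where it passes from negative to positive. Since $q_2$ increases strictly from $0$ to $1$, there is a $\tau\in[0,1]$ with $(q_2-\tau)f>0$ almost everywhere. Thus
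$$(1-\tau)G_2-\tau G_1=\mathbb E_*[(q_2-\tau)f]>0,$$
which contradicts $G_2\le0\le G_1$. If $\delta_2\le0\le\delta_1$, the same argument applies with the signs of $f$ and $G_k$ reversed.

*The case $\delta_1\delta_2>0$.* After a reflection and relabeling, we may assume that $\delta_1,\delta_2>0$. Then $G_1,G_2<0$. The function $\chi$ is affine with slope $\delta_1+\delta_2>0$, so $\chi(\bar\theta(y))$ increases strictly in $y$.

It follows that $\{f>0\}$ has no bounded component. Otherwise its endpoints $y'<y''$ would satisfy $f'(y')\ge0\ge f'(y'')$, contrary to (15). Moreover, $f$ has the positive limits $\delta_1$ and $\delta_2$ at $-\infty$ and $+\infty$, and it is negative somewhere because $G_1<0$. Hence $\{f\le0\}=[y_1,y_2]$ with $y_1<y_2$.

Let $J(y)=\int_{\theta_1}^{\theta_2}\varphi(y-x)\,dx$ and $z=\varphi_2/\varphi_1$. The ratio $\varphi(y-x)/\varphi_1(y)$ is a positive multiple of $z^{(x-\theta_1)/(\theta_2-\theta_1)}$. Thus $J/\varphi_1$ is a positive, increasing, concave function of $z\in(0,\infty)$.

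Let $b_1+b_2z$ be its secant through $z(y_1)$ and $z(y_2)$. The secant lies below the function between these points and above it elsewhere, and $b_1,b_2\ge0$. Therefore
$$(b_1\varphi_1+b_2\varphi_2-J)\,\ell'\ge0\quad\text{on }\mathbb R.$$
Since $J'=\varphi_1-\varphi_2$ and $\ell$ grows at most exponentially, integration by parts gives
$$0\ge\frac{b_1G_1}{\pi_1}+\frac{b_2G_2}{\pi_2}\ge\int J\ell'\,dy=\int(\varphi_2-\varphi_1)\,\ell\,dy=\frac{c_2}{\pi_2}-\frac{c_1}{\pi_1}.$$
But $q_2$ is strictly increasing, and each true mean lies to the right of its fitted mean. Hence $c_2=\mathbb E_*q_2>\mathbb E_\theta q_2=\pi_2$ and $c_1<\pi_1$. This is a contradiction. ∎

## VIII. Proof of Theorem 3

We apply Lemma 7 to the tilted Laplace densities
$$\tfrac12(1-\theta^2)\,e^{\theta z-|z|},\qquad-1<\theta<1.$$
The mean $\mu=2\theta/(1-\theta^2)$ ranges over $\mathbb R$, and $\Lambda(z,\mu)=\theta z+\log(1-\theta^2)$.

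We need two facts. First, $\partial_\mu\Lambda=\theta'(\mu)(z-\mu)$, so $\Lambda(z,\cdot)$ increases strictly up to $z$ and decreases strictly after it. Second, for $\mu\ne0$ we have $1-\theta^2=2\theta/\mu$, and $\theta(s\mu)\to\operatorname{sign}\mu$ as $s\to\infty$. Hence
$$\lim_{s\to\infty}\frac{\Lambda(sz,s\mu)}{s}=z\operatorname{sign}\mu.\tag{16}$$

Take $\pi\propto(1,1,\epsilon)$, $\mu^*=s\,(-1,-\epsilon^2,1)$, and the cycle $\sigma:1\mapsto2\mapsto3\mapsto1$. Then
$$\frac{\bar\mu_1}s=-\gamma-(1-\gamma)\epsilon^2,\qquad\frac{\bar\mu_2}s=\frac{(1-\gamma)\epsilon-\gamma\epsilon^2}{\gamma+(1-\gamma)\epsilon},\qquad\frac{\bar\mu_3}s=\frac{\gamma\epsilon-(1-\gamma)}{\gamma\epsilon+1-\gamma}.$$
Since $0<\gamma<1$, we can fix $\epsilon>0$ so small that, for every $s>0$,
$$\mu_1^*<\bar\mu_3<\bar\mu_1<\mu_2^*<0<\bar\mu_2<\mu_3^*.$$
By the first fact, (12) holds for $k=2$ and $k=3$, and also for $k=1$, $l=3$.

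The remaining condition is $\Lambda(\mu_2^*,\bar\mu_1)>\Lambda(\mu_2^*,\bar\mu_2)$. By (16), the two sides divided by $s$ tend to $\epsilon^2$ and $-\epsilon^2$, so it holds for large $s$. Fix such an $s$. Lemma 7 gives a trap for the $N$-fold mixture, whose components form a one-parameter exponential family. ∎

## IX. Proof of Theorem 4

We follow the population-to-sample approach of [4]. The sample update is
$$M_{n,m}(\theta)_k=\frac{\sum_j\mathbb 1_{\{x_j=k\}}y_j+\sum_iq_k(y_i)y_i}{\sum_j\mathbb 1_{\{x_j=k\}}+\sum_iq_k(y_i)},$$
and its fixed points are the stationary points of $\mathcal L_{n,m}$. Statements about the samples below hold almost surely, and "eventually" refers to the sample sizes.

Divide the numerator and the denominator by $m+n$. Eventually, for all $\theta$ at once, the denominator is at least $\gamma\pi_k/2$ and the numerator has norm at most $\mathbb E_*|Y|+1$. So $M_{n,m}$ and $M_\gamma$ both map the whole parameter space into a fixed closed ball $\mathcal C$ centered at $\theta^*$.

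On $\mathcal C$, the functions $q_k(y)$ and $q_k(y)y$ and their $\theta$-derivatives are continuous in $\theta$ and bounded by a multiple of $1+|y|^2$. The uniform strong law of large numbers therefore gives $M_{n,m}\to M_\gamma$ uniformly on $\mathcal C$, together with first derivatives.

Let $\Pi=\operatorname{diag}(\pi_kI_d)$. By (5), the Jacobian of $M_\gamma$ at $\theta^*$ is $I-\Pi^{-1}\nabla^2F(\theta^*)$. By (4), $\gamma\Pi\preceq\nabla^2F(\theta^*)\preceq\Pi$. So the Jacobian has operator norm at most $1-\gamma$ with respect to $\|\cdot\|_\pi$, in agreement with the local factor found in [1], [15].

Choose a closed $\|\cdot\|_\pi$-ball $\mathcal B\subset\mathcal C$ centered at $\theta^*$ on which the Jacobian of $M_\gamma$ has norm less than $r$. Eventually $M_{n,m}$ is an $r$-contraction of $\mathcal B$ into itself. Let $\hat\theta$ be its fixed point.

By Theorem 1, there is a $t_0$ such that $t_0$ steps of $M_\gamma$ map $\mathcal C$ into the ball concentric with $\mathcal B$ of half its radius. By uniform convergence, $t_0$ steps of $M_{n,m}$ eventually map $\mathcal C$ into $\mathcal B$. Every sample trajectory thus lies in $\mathcal C$ after one step and in $\mathcal B$ after $t_0+1$ steps. This gives the stated bound with $C=\operatorname{diam}(\mathcal C)\,r^{-t_0-1}$, and shows that $\hat\theta$ is the only fixed point.

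Finally, EM never decreases the likelihood, so $\mathcal L_{n,m}(\hat\theta)\ge\mathcal L_{n,m}(\theta^0)$ for every $\theta^0$. ∎
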